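# A SHORT PROOF OF SHARP WASSERSTEIN-1 STABILITY UNDER RADIAL DRIFT BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) found the optimal Wasserstein-1 amplification of initialization and drift errors for diffusions that contract only at long range. This note derives that theorem, with all its optimality statements, from one scalar Itô identity. The identity involves the mean of a diffusion on the line with drift $-mr+2A\tanh(nr)$. Applied to four processes, it gives in turn the concavity of this mean, its convergence to the sharp profile, the stability bound, and sharpness. The argument needs no multidimensional backward equation, reflected diffusion, boundary regularity, or localization.

## 1 INTRODUCTION

Let $\mu_t$ be the law of a diffusion on $\mathbb R^d$ with scalar noise coefficient,

$$dY_t=b_t(Y_t)\,dt+\sigma_t\,dB_t,\qquad \sigma_t\ge\sigma>0,\quad 0\le t\le T. \tag{1}$$

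Suppose that, for some $m>0$ and $A\ge0$,

$$\Big\langle b_t(x)-b_t(y),\frac{x-y}{\|x-y\|}\Big\rangle\le 2A-m\|x-y\|,\qquad x\ne y. \tag{2}$$

Changing the drift to $\widehat b$ and the initial law to $\widehat\mu_0$ produces laws $\widehat\mu_t$. Theorem 2.3 of Anonymous (2026), called *the source* below, bounds $W_1(\widehat\mu_T,\mu_T)$ optimally in terms of the mean $\Phi_t$ of an absorbed Ornstein–Uhlenbeck process.

**The simplification.** The source first couples two copies of the same diffusion until they meet. It then introduces the drift error by a separate semigroup argument. Here $\Phi_t$ is replaced by a smooth odd function $\phi_t$, which lies below it on $[0,\infty)$. Oddness gives $\phi_t''(0)=0$, so weakening the reflection near the diagonal costs almost nothing. The two different diffusions can then be coupled by one Lipschitz equation, and one computation gives both error terms. The function $\phi_t$ is also the exact mean of an admissible example, so the same identity proves sharpness.

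**Contributions.** The theorem belongs to the source, and only the proof is new. The table compares it with the source's proof, the only other one I know.

| Step | Source | This note |
|---|---|---|
| Concavity | Tanaka's formula and ordered reflected diffusions (Lemma 3.1) | The identity, applied to the midpoint of two paths |
| Approximation | Clipping, mollification, shrinkage, killed Brownian densities, and a diagonal sequence (B.2–B.4, Proposition E.1) | One explicit family, one Lyapunov function, and the identity applied to the absorbed process |
| Upper bound | Stopped coupling with cutoffs, a half-line backward equation, flow derivatives in $\mathbb R^d$, duality, and Duhamel's formula (A.1–A.3, C) | The identity, applied to the distance in a Lipschitz coupling |
| Drift sharpness | A linear-response lemma and specially constructed margins (A.4, Lemma 3.2, E.4) | The identity, applied to one coordinate, and $\tanh<1$ |

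### 1.1 Related work

**Ideas kept from the source.** The use of an odd drift on the whole line to represent absorption comes from the source. So does the use of monotonicity for the drift term and concavity for the excess noise. Its lower-bound examples are also retained: symmetric starting points, a small bump added in equilibrium, and translations when $A=0$. The $\tanh$ drifts appear in its introduction, as an example for which one-sided Lipschitz estimates diverge.

**Couplings.** Reflection coupling is due to Lindvall & Rogers (1986). Mixing it with synchronous coupling near the diagonal is a device of Eberle (2016), used for unequal drifts by Eberle & Zimmer (2019) and Durmus et al. (2020); see also Suzuki (2022). Coupling (16) below is such a mixture, written as a reflection in one extra dimension. Formula (17) is the analogue of Lemma 7 of Durmus et al. (2020), obtained here by an integrating factor.

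**Scalar comparison.** Time-dependent concave costs appear in Kuwada & Sturm (2013), and one-dimensional moduli of continuity in Andrews & Clutterbuck (2011). Comparison of expectations through drift and noise goes back at least to Hajek (1985). Lemma 3.1 is a standard verification formula of the kind used by El Karoui et al. (1998). Hobson (1998) proves preservation of convexity by a different coupling of paths.

## 2 SETUP AND MAIN RESULTS

### 2.1 Diffusions and drift constraints

All initial laws have finite first moments. The transition kernels of (1) are denoted by $P_{s,t}$.

**Assumption 2.1 (Regularity).** A pair $(b,\sigma_\cdot)$ is *regular* if $\sigma_\cdot$ is continuous and positive on $[0,T]$, the functions $b,\nabla b,\nabla^2b$ are jointly continuous, and for some $K<\infty$,

$$\|b_t(x)\|\le K(1+\|x\|),\qquad \|\nabla b_t(x)\|+\|\nabla^2b_t(x)\|\le K.$$

**Definition 2.2 (Radial class).** The class $\mathcal D=\mathcal D^d_T(m,A,\sigma)$ consists of the regular pairs that satisfy (2) and $\sigma_t\ge\sigma$ for all $t\le T$.

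### 2.2 Sharp stability

Let $R$ start at $r\ge0$, follow $dR_t=(2A-mR_t)\,dt+2\sigma\,dW_t$, and be absorbed at zero. Set

$$\Phi_t(r)=\mathbb E_rR_t,\qquad \kappa(t)=\Phi_t'(0+). \tag{3}$$

**Theorem 2.3 (Sharp stability; Anonymous, 2026).** *Fix any $d\ge1$.*

**(a) Profile.** *The function $\Phi_t$ is increasing and concave, and $\kappa$ is locally bounded. The ratio $\Phi_t(r)/r$ is nonincreasing and tends to $e^{-mt}$ as $r\to\infty$.*

**(b) Stability.** *If $(b,\sigma_\cdot)\in\mathcal D$ and $(\widehat b,\sigma_\cdot)$ is regular, then*

$$W_1(\widehat\mu_T,\mu_T)\le\Phi_T\big(W_1(\widehat\mu_0,\mu_0)\big)+\int_0^T\kappa(T-t)\,\|\widehat b_t-b_t\|_{L^1(\widehat\mu_t)}\,dt. \tag{4}$$

*In particular, for $0\le s\le t\le T$,*

$$W_1(\mu P_{s,t},\nu P_{s,t})\le\Phi_{t-s}\big(W_1(\mu,\nu)\big). \tag{5}$$

**(c) Optimality for initial error.** *At every prescribed value of $W_1(\mu,\nu)$, the bound (5) is the best possible over $\mathcal D$. The best linear coefficient is $\kappa(t-s)$.*

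**(d) Optimality for drift error.** *For $0\le w\in C([0,T])$ and laws $\nu=(\nu_t)$, put*

$$D_w(\nu)=\inf\big\{D\ge0:\ \|\widehat b_t-b_t\|_{L^1(\nu_t)}\le Dw(t)\text{ for all }t\le T\big\}. \tag{6}$$

*Consider the pairs in (b) with $\widehat\mu_0=\mu_0$ and $D_w(\widehat\mu)<\infty$. The least $C\ge0$ for which they all satisfy $W_1(\widehat\mu_T,\mu_T)\le CD_w(\widehat\mu)$ is*

$$C_T^\star(w)=\int_0^T\kappa(T-t)\,w(t)\,dt. \tag{7}$$

*This remains the least constant when both pairs must lie in $\mathcal D$, whether the error is measured by $D_w(\widehat\mu)$ or by $D_w(\mu)$.*

*For $A>0$ and $w\not\equiv0$, any given accuracy in (7) is reached by fixing one reference drift and one spatial profile and letting the amplitude vanish, with both pairs in $\mathcal D$. For $A=0$, Ornstein–Uhlenbeck translations attain (7).*

Section 3 contains the whole proof. Appendix A extends it to the source's corollary on one-sided Lipschitz bounds.

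## 3 PROOF

### 3.1 Scalar comparison and upper bounds

For $n\ge1$, put $u_n(r)=2A\tanh(nr)$ and $\beta(r)=-mr+u_n(r)$. On the whole line, define

$$dX_t^r=\beta(X_t^r)\,dt+2\sigma\,dW_t,\qquad X^r_0=r,\qquad \phi_t(r)=\mathbb EX_t^r. \tag{8}$$

Write $\phi^n$ when the index matters. Primes denote derivatives in $r$.

The noise is additive, so (8) can be differentiated path by path:

$$\partial_rX_t^r=\exp\int_0^t\beta'(X_s^r)\,ds. \tag{9}$$

Since $\beta',\beta'',\beta'''$ are bounded, this expression and its next two derivatives have deterministic bounds for $t\le T$. Hence $\phi'>0$, and $\phi',\phi'',\phi'''$ are continuous and bounded on $[0,T]\times\mathbb R$. The Markov property gives $\phi_{t+s}(r)=\mathbb E\phi_t(X_s^r)$. Applying Itô's formula and letting $s\downarrow0$ yields

$$\partial_t\phi=\beta\phi'+2\sigma^2\phi'',\qquad \phi_0(r)=r. \tag{10}$$

Because $\beta$ is odd, so is $\phi_t$. In particular, $\beta(0)=\phi_t(0)=\phi_t''(0)=0$.

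The horizon $T$ in the next three lemmas is arbitrary.

**Lemma 3.1 (Mean identity).** *Let $dV_t=a_t\,dt+q_t\,dW_t$ be a real Itô process with $q$ bounded and $\mathbb E|V_0|+\mathbb E\int_0^T|a_t|\,dt<\infty$. Then*

$$\mathbb EV_T=\mathbb E\phi_T(V_0)+\mathbb E\int_0^T\Big[\big(a_t-\beta(V_t)\big)\phi'_{T-t}(V_t)+\big(\tfrac12q_t^2-2\sigma^2\big)\phi''_{T-t}(V_t)\Big]dt. \tag{11}$$

*If $V$ is absorbed at zero, the integrand vanishes after absorption.*

*Proof.* Apply Itô's formula to $\phi_{T-t}(V_t)$ and substitute (10). The stochastic integral has a bounded integrand, hence mean zero. After absorption $V_t=a_t=0$, and $\beta(0)=\phi''_{T-t}(0)=0$. ∎

**Lemma 3.2 (Concavity).** *The function $\phi_T$ is concave on $[0,\infty)$.*

*Proof.* The derivative $\beta'$ is even and nonincreasing on $[0,\infty)$. Therefore

$$\beta(v+z)+\beta(v-z)\le2\beta(v)\qquad(v,z\ge0), \tag{12}$$

because the left side has $z$-derivative $\beta'(v+z)-\beta'(|v-z|)\le0$.

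Take $x,y\ge0$ and drive $X^x,X^y$ by the same Brownian motion. Let $V$ be their midpoint, stopped at its first zero $\tau$. Before $\tau$, it has noise coefficient $2\sigma$ and, by (12), drift at most $\beta(V)$. Thus (11) gives

$$\mathbb EV_T\le\phi_T\big(\tfrac{x+y}2\big).$$

The martingale $M_t=\frac12\big[\phi_{T-t}(X_t^x)+\phi_{T-t}(X_t^y)\big]$ satisfies $M_{\tau\wedge T}=V_T$. Indeed, if $\tau\le T$ both sides vanish by oddness, and otherwise the equality follows from $\phi_0(r)=r$. Optional stopping gives $\mathbb EV_T=\frac12[\phi_T(x)+\phi_T(y)]$. So $\phi_T$ is midpoint concave, and concave by continuity. ∎

**Lemma 3.3 (Convergence from below).** *For $t,r\ge0$,*

$$\phi^n_t(r)\le\Phi_t(r),\qquad 0<(\phi^n_t)'(r)\le\kappa(t).$$

*As $n\to\infty$, $\phi^n_t(r)\to\Phi_t(r)$ and $(\phi^n_t)'(0)\to\kappa(t)$. Moreover, Theorem 2.3(a) holds.*

*Proof.* Put $k=1+2A/\sigma^2$ and $f(r)=kr+1-e^{-kr}$, so that $kr\le f(r)\le2kr$. The drift of $R$ is at most $2A\le\sigma^2k$, while $f'>0$ and

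$$2\sigma^2f''+\sigma^2kf'=\sigma^2k^2(1-e^{-kr})\le\sigma^2k^2f.$$

Hence $e^{-\sigma^2k^2t}f(R_t)$ is a supermartingale, and

$$\Phi_t(r)\le2e^{\sigma^2k^2t}\,r. \tag{13}$$

Taking $V=R$ in (11) gives

$$\Phi_T(r)-\phi^n_T(r)=\mathbb E_r\int_0^T\mathbf 1_{\{R_t>0\}}\big(2A-u_n(R_t)\big)\,(\phi^n_{T-t})'(R_t)\,dt\ \ge0. \tag{14}$$

Thus $\phi^n\le\Phi$ at every horizon. Concavity and (13) then give the bound $(\phi^n_t)'(r)\le(\phi^n_t)'(0)\le2e^{\sigma^2k^2t}$, which is uniform in $n$. Since $u_n\to2A$ on $(0,\infty)$, bounded convergence in (14) proves $\phi^n\to\Phi$.

It follows that $\Phi_t$ is concave, with $\Phi_t(0)=0$. So $\Phi_t(r)/r$ is nonincreasing, and its supremum $\kappa(t)$ is locally bounded by (13). Also,

$$\phi^n_t(r)/r\le(\phi^n_t)'(0)\le\kappa(t).$$

Letting $n\to\infty$ and then $r\downarrow0$ shows that $(\phi^n_t)'(0)\to\kappa(t)$.

Finally, variation of constants in (8) gives $|\phi^n_t(r)-e^{-mt}r|\le2A/m$, and the same bound passes to $\Phi_t$. Hence $\Phi_t(r)/r\to e^{-mt}$. A concave function with positive limiting slope is increasing. ∎

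**Proof of Theorem 2.3(b).** At separation $r$, the left side of (2) is at most

$$\min\{Kr,\,2A-mr\}\le\beta(r)+\delta_n,\qquad \delta_n=\frac{K+m}{\sqrt n}+2A(1-\tanh\sqrt n)\longrightarrow0. \tag{15}$$

To check this, use $Kr$ for $r\le n^{-1/2}$ and $2A-mr$ otherwise.

*The coupling.* Let $B$ be Brownian motion in $\mathbb R^{d+1}$, and let $\Pi$ project onto the first $d$ coordinates. For $\varepsilon>0$ and $z\in\mathbb R^d$, define the unit vector

$$N(z)=\frac{(z,\varepsilon)}{\sqrt{\|z\|^2+\varepsilon^2}}\in\mathbb R^{d+1}.$$

Start from an optimal coupling of $\widehat\mu_0$ and $\mu_0$, independent of $B$. With $Z=\widehat Y-Y$, solve

$$\begin{aligned}
d\widehat Y_t&=\widehat b_t(\widehat Y_t)\,dt+\sigma_t\,\Pi\,dB_t,\\
dY_t&=b_t(Y_t)\,dt+\sigma_t\,\Pi\big(I-2N(Z_t)N(Z_t)^\top\big)\,dB_t.
\end{aligned} \tag{16}$$

The coefficients are globally Lipschitz, so there is a strong solution with bounded first moments on $[0,T]$. The matrix $I-2NN^\top$ is orthogonal. By Lévy's characterization, the two marginals are $\widehat\mu_t$ and $\mu_t$, and $dW_t=N(Z_t)^\top dB_t$ defines a scalar Brownian motion.

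*The distance.* Subtracting the equations gives

$$dZ_t=v_t\,dt+g_tZ_t\,dW_t,\qquad v_t=\widehat b_t(\widehat Y_t)-b_t(Y_t),\qquad g_t=\frac{2\sigma_t}{\sqrt{\|Z_t\|^2+\varepsilon^2}}.$$

The process $g$ is bounded. Let $\mathcal E_t=\exp\big(\int_0^tg\,dW-\frac12\int_0^tg^2\,ds\big)$. Itô's product rule gives $d(Z/\mathcal E)=\mathcal E^{-1}v\,dt$, so $\|Z/\mathcal E\|$ is absolutely continuous. Its derivative vanishes almost everywhere on $\{Z=0\}$, since those times are minima. Multiplying back by $\mathcal E$ shows that $S=\|Z\|$ satisfies

$$dS_t=a_t\,dt+g_tS_t\,dW_t,\qquad a_t=\mathbf 1_{\{Z_t\ne0\}}\,\langle v_t,Z_t/S_t\rangle. \tag{17}$$

*The estimate.* Lemma 3.1 applies to $V=S$, because $|a_t|\le\|v_t\|$ and $g_tS_t\le2\sigma_t$. For the first-order term in (11), inequality (15) gives

$$a_t-\beta(S_t)\le\|\widehat b_t(\widehat Y_t)-b_t(\widehat Y_t)\|+\delta_n.$$

This also holds when $S_t=0$, since the left side is then zero.

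For the second-order term, let $C_n$ bound $|\phi'''|$ on $[0,T]\times\mathbb R$. Concavity and $\phi_t''(0)=0$ give $-C_nr\le\phi_t''(r)\le0$ for $r\ge0$. Since $\sigma_t\ge\sigma$,

$$\big(\tfrac12g_t^2S_t^2-2\sigma^2\big)\phi''_{T-t}(S_t)\le\frac{2\sigma^2\varepsilon^2}{S_t^2+\varepsilon^2}\,C_nS_t\le\sigma^2C_n\varepsilon.$$

Insert both bounds into (11), and use $\phi\le\Phi$ and $0<\phi'\le\kappa$:

$$\mathbb ES_T\le\mathbb E\Phi_T(S_0)+\int_0^T\kappa(T-t)\big(\|\widehat b_t-b_t\|_{L^1(\widehat\mu_t)}+\delta_n\big)\,dt+\sigma^2C_nT\varepsilon.$$

The left side is at least $W_1(\widehat\mu_T,\mu_T)$. By Jensen's inequality, $\mathbb E\Phi_T(S_0)\le\Phi_T(W_1(\widehat\mu_0,\mu_0))$. Letting $\varepsilon\downarrow0$ and then $n\to\infty$ proves (4). Taking $\widehat b=b$ on the interval $[s,t]$ gives (5). ∎

### 3.2 Sharpness

Use constant noise $\sigma$ and the reference drift

$$b(x)=-mx+\tfrac12u_n(2x_1)\,e_1. \tag{18}$$

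Any drift that stays within distance $A$ of $-mx$ satisfies (2), so this pair lies in $\mathcal D$. Twice its first coordinate, $X=2Y^1$, solves (8). Both lower bounds use the fact that $W_1$ is at least the difference of the first-coordinate means.

**Initial error: proof of (c).** Start (18) at $\pm\frac r2e_1$ at time $s$. At time $t$, the first coordinates have means $\pm\frac12\phi^n_{t-s}(r)$. The two laws are therefore at distance at least $\phi^n_{t-s}(r)$, which tends to $\Phi_{t-s}(r)$. Thus (5) is optimal at each $r$, and the best linear coefficient is $\sup_{r>0}\Phi_{t-s}(r)/r=\kappa(t-s)$. ∎

**Drift error: proof of (d).** By (4), the constant (7) is valid for $D_w(\widehat\mu)$. When both pairs lie in $\mathcal D$, swapping them shows that it is valid for $D_w(\mu)$. This settles the case $w\equiv0$. For $w\not\equiv0$, it remains to approach (7) under both error measures with both pairs in $\mathcal D$.

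If $A=0$, then $\phi_t(r)=e^{-mt}r$ and $\kappa(t)=e^{-mt}$. The drifts $-mx$ and $-mx+\eta w(t)e_1$, with $\eta>0$, both satisfy (2), and $D_w(\mu)=D_w(\widehat\mu)=\eta$. Their terminal laws differ by a translation of length $\eta\int_0^Te^{-m(T-t)}w(t)\,dt$. This attains (7).

Now let $A>0$. The diffusion (8) has an invariant law $\pi$ with density proportional to $\exp\big(\frac1{2\sigma^2}\int_0^r\beta\big)$. This density is positive and has Gaussian tails. Fix $n$, a number $\rho>0$, and a smooth $h\ge0$ supported in $[0,\rho]$ with $\int h\,d\pi=1$. Perturb (18) to

$$\widehat b_t(x)=b(x)+\eta\,w(t)\,h(2x_1)\,e_1.$$

Since $\max_{[0,\rho]}|u_n|<2A$, this drift stays within distance $A$ of $-mx$ for small $\eta>0$. Both pairs then lie in $\mathcal D$.

Start both diffusions at $\frac12X_0e_1$, where $X_0\sim\pi$, and drive them by the same Brownian motion. Then $X=2Y^1$ is stationary, while $V=2\widehat Y^1$ has noise coefficient $2\sigma$ and drift $\beta(V)+2\eta w h(V)$. Gronwall's inequality gives a deterministic bound $\sup_{t\le T}|V_t-X_t|=O(\eta)$. Hence, uniformly in $t$,

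$$\mathbb Eh(X_t)=1,\qquad \mathbb Eh(V_t)=1+O(\eta).$$

In particular, $D_w(\mu)=\eta$ and $D_w(\widehat\mu)=\eta+O(\eta^2)$.

Apply (11) to $V$, noting that $\mathbb E\phi_T(V_0)=\mathbb EX_T$:

$$W_1(\widehat\mu_T,\mu_T)\ge\tfrac12(\mathbb EV_T-\mathbb EX_T)=\eta\int_0^Tw(t)\,\mathbb E\big[h(V_t)\,\phi'_{T-t}(V_t)\big]\,dt.$$

By concavity, $\phi'_{T-t}\ge\phi'_{T-t}(\rho)$ on the support of $h$. Thus, for both $\nu=\mu$ and $\nu=\widehat\mu$,

$$\liminf_{\eta\downarrow0}\frac{W_1(\widehat\mu_T,\mu_T)}{D_w(\nu)}\ge\int_0^Tw(t)\,(\phi^n_{T-t})'(\rho)\,dt.$$

By Lemma 3.3 and bounded convergence, the right side tends to (7) as $\rho\downarrow0$ and then $n\to\infty$. The reference drift and the profile were fixed before the amplitude limit, as (d) requires. ∎

## 4 CONCLUSION

One smooth function serves both as the transport cost in the upper bound and as the exact mean of the nearly extremal example. Its oddness removes the absorbing boundary from every computation and allows the two drifts to be coupled directly. The proof of (4) never differentiates $b$ or $\widehat b$. That bound therefore also holds for continuous drifts that are only Lipschitz in space, uniformly in time.

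## REPRODUCIBILITY STATEMENT

No result from the source or the other references is assumed. Beyond elementary analysis, the proof uses well-posedness of Lipschitz SDEs, Itô's formula, Lévy's characterization, optional stopping, existence of an optimal coupling, and the invariant density of a scalar diffusion.

## A ADDITIONAL ONE-SIDED LIPSCHITZ BOUND

For $L\ge0$, let $\mathcal D_L$ consist of the pairs in $\mathcal D$ with $\langle b_t(x)-b_t(y),x-y\rangle\le L\|x-y\|^2$. Define $\Phi^L$ and $\kappa_L$ by (3), with the drift of $R$ replaced by $\min\{Lr,2A-mr\}$.

**Corollary A.1 (Corollary 2.4 of the source).** *Theorem 2.3 remains true with $\mathcal D_L,\Phi^L,\kappa_L$ replacing $\mathcal D,\Phi,\kappa$. Also, $\kappa_L(t)\le\min\{\kappa(t),e^{Lt}\}$.*

*Proof.* If $A=0$, neither the class nor $R$ changes, so assume $A>0$. The new drift of $R$ is $-mr+u(r)$, where $u(r)$ is $(m+L)r$ clipped to $[-2A,2A]$. With $G$ a standard Gaussian variable, redefine

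$$u_n(r)=\mathbb E\,u(r+G/n),\qquad \delta_n=\|u_n-u\|_\infty\le(m+L)/n.$$

Then $u_n$ is odd and smooth, its derivatives are bounded, and $|u_n|<2A$. Its derivative

$$u_n'(r)=(m+L)\,\mathbb P\Big(|r+G/n|<\frac{2A}{m+L}\Big)$$

is even and nonincreasing on $[0,\infty)$, with $u_n'(0)<m+L$. In particular, $u_n\le u$ on $[0,\infty)$.

Lemmas 3.1 and 3.2 hold unchanged. So does (13), which used only that the drift of $R$ is at most $2A$. In (14), the factor $2A-u_n$ becomes $u-u_n\in[0,\delta_n]$, which gives Lemma 3.3 and part (a). Inequality (15) holds with $L$ in place of $K$ and the new $\delta_n$, which gives (b).

The examples in Section 3.2 have diagonal Jacobians, with entries at most

$$-m+u_n'(0)+2\eta\|w\|_\infty\|h'\|_\infty.$$

This is below $L$ for small $\eta\ge0$. The examples therefore lie in $\mathcal D_L$, which gives (c) and (d).

Finally, $\kappa_L\le\kappa$ follows from (c) and $\mathcal D_L\subset\mathcal D$. The bound $\kappa_L(t)\le e^{Lt}$ follows from (9), $\beta'\le L$, and Lemma 3.3. ∎
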